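# The Communication Cost of Estimating Transelliptical Graphical Models in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N=mn$ observations from a $d$-dimensional transelliptical graphical model are stored on $m$ machines, and that the latent precision matrix has at most $s$ nonzero entries per row. We show that, with an average of $b$ bits of communication per machine, the minimax error in spectral norm is
$$
s\sqrt{\frac1N\Big(1+\frac{d\min\{n,d/s\}}{b}\Big)}
$$
up to logarithmic factors. This holds for $b\ge d$ and $s\gtrsim\log d$, whenever the displayed rate is below $\sqrt{d/N}$ and, by a logarithmic factor, below $n^{-1/2}$. The centralized rate therefore costs $d\min\{n,d/s\}$ bits per machine. If $d\ge sn$, no protocol, however interactive, does essentially better than sending one bit for every entry of the data. If $n\ge d$, a multilevel sampling estimator needs about $s$ times fewer bits than averaging debiased matrices, and about $s$ times fewer than any protocol with centralized entrywise accuracy. The lower bound rests on a mean-field argument for sparse mixtures that allows any number of rounds.

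## 1 Introduction

Transelliptical graphical models (Liu, Han and Zhang, 2012) describe dependence through a sparse latent precision matrix $\Theta^*$, and allow heavy tails and unknown monotone transformations of the variables. With all $N$ observations on one machine, rank-based methods estimate $\Theta^*$ at the rate $\sqrt{\log d/N}$ entrywise and $s\sqrt{\log d/N}$ in spectral norm. The spectral norm is the standard loss in the minimax theory of precision matrices (Cai, Liu and Zhou, 2016). It also controls the eigenvalues, discriminant directions and portfolio weights computed from an estimate.

Xu, Tian and Gu (2016) asked how much of this accuracy survives when the data are divided among $m$ machines and communication is limited. In their method every machine sends a debiased $d\times d$ matrix, and the master averages and thresholds. They recovered the centralized rates for $m\lesssim\min\{N\log d/d,\sqrt{N/(s^2\log d)}\}$. Their result concerns one estimator, whose messages contain $d^2$ numbers although the parameter has only $sd$. It leaves open how many bits are needed, and how the error grows when fewer are available.

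In this paper we answer these questions for the spectral norm. Write
$$
b_*=d\min\{n,d/s\},\qquad \mathcal E=s^2(1+b_*/b). \tag{1.1}
$$
Up to logarithmic factors, the minimax error is $\sqrt{\mathcal E/N}$ whenever $b\ge d$, $s\gtrsim\log d$ and $\mathcal E\lesssim\min\{m,d\}$. This has two consequences.

First, in the high dimensional regime $d\ge sn$, communication-efficient estimation at the centralized rate is impossible. The machines must send about $nd$ bits each, which is the size of their data.

Second, in the regime $n\gtrsim d/\log d$ of Xu, Tian and Gu, about $d^2/s$ bits are necessary and sufficient. Under their condition on $m$, this is attained in one round. The usual way to obtain a spectral bound is to multiply an entrywise bound by $s$, and we show that this route requires about $d^2$ bits.

The value of $b_*$ has a simple explanation. Edges of size $\rho$ that are set to zero can contribute $s\rho$ to the spectral error. A random sample of roughly a $1/s$ fraction of them, suitably reweighted, already reproduces their spectral effect. So only about $d/s$ entries in each row must be examined at full precision. Examining $k$ entries per row costs a machine about $\min\{k,n\}$ bits per variable, since it can send signs of its observations instead.

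The main difficulty is to show that no interactive strategy does better. It is not enough to prove that individual edges cannot be found. One must prove that a protocol cannot even tell whether a vertex has of order $s$ edges or none.

### 1.1 Organization of the Paper

Section 2 discusses earlier work, and Section 3 describes the model. Section 4 defines the communication model and the algorithm. The main results are stated in Section 5 and proved in Section 6. Section 7 treats Gaussian graphical models, and Section 8 concludes. The appendices contain two technical proofs and the standard inequalities that we use.

### 1.2 Notation

Let $[d]=\{1,\dots,d\}$ and $\Lambda=\log(Nd)$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_{\infty,\infty}$ is the largest absolute entry. The map $\mathrm{HT}(\cdot,t)$ sets entries of modulus at most $t$ to zero. We use repeatedly that
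$$
\|A-\Theta\|_{\infty,\infty}\le t\ \Longrightarrow\ \operatorname{supp}\mathrm{HT}(A,t)\subseteq\operatorname{supp}\Theta,\quad \|\mathrm{HT}(A,t)-\Theta\|_{\infty,\infty}\le 2t. \tag{1.2}
$$
The sub-exponential norm is $\|\cdot\|_{\psi_1}$, and information is measured in nats. Positive constants $c,C$ depend only on the constant $M$ of Assumption 5.1 and may change from line to line. Throughout, $n\ge2$, $s\le d$, and $d$ exceeds a sufficiently large constant.

## 2 Related Work

Averaging of debiased estimators was developed for regression by Lee et al. (2017) and Battey et al. (2018), and for transelliptical models by Xu, Tian and Gu (2016). For Gaussian graphical models, Arroyo and Hou (2016) reduced each message to $d^{2-c}$ entries. They assumed that every edge has size at least of order $\sqrt{\log d/n}$, so that it is visible to a single machine. We make no assumption on edge strength.

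Garg, Ma and Nguyen (2014) and Braverman et al. (2016) proved interactive lower bounds for Gaussian mean estimation. The latter showed that the centralized rate for a sparse mean requires communication proportional to the ambient dimension. The closest result for correlations is due to Dagan and Shamir (2018). For Gaussian data with $n\ge Cd^6$, finding one pair with small correlation $\rho$ takes $d^2/(n\rho^2)$ bits in total, up to logarithms. Such a single-edge bound does not capture the dependence of the spectral error on $s$. Rahmani, Yassaee and Aref (2025) and Tan and Han (2026) studied covariance estimation when variables, rather than observations, are divided among machines.

Our lower bound uses the reduction of Cai and Zhou (2012), which applies Assouad's method across columns and tests against a sparse mixture within each column. It also uses the direct-sum property of information, as in Garg, Ma and Nguyen (2014), and sub-Gaussian bounds on conditional means, as in Barnes, Han and Özgür (2020). Lower bounds for testing against mixtures are known in other models for one-round protocols (Szabó, Vuursteen and van Zanten, 2023) and for protocols in which each machine speaks once (Acharya et al., 2022). Proposition 6.3 allows machines to speak any number of times.

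Our algorithm uses CLIME (Cai, Liu and Luo, 2011) and the debiasing formula of Janková and van de Geer (2015). Spectral approximation by sampling entries is due to Achlioptas and McSherry (2007). Randomizing the precision of a measurement appears in precision sampling (Andoni, Krauthgamer and Onak, 2011) and in randomized multilevel Monte Carlo (Rhee and Glynn, 2015). We combine these ideas with thresholding at every level, which confines the sampling noise to the support of $\Theta^*$.

## 3 Transelliptical Graphical Models

**Definition 3.1.** Let $\Sigma^*$ be a positive definite correlation matrix. A random vector $X\in\mathbb R^d$ is transelliptical with latent precision matrix $\Theta^*=(\Sigma^*)^{-1}$ if there are strictly increasing functions $f_j$ such that $(f_j(X_j))_{j\le d}$ has the law of $\xi(\Sigma^*)^{1/2}W$. Here $W$ is uniform on the unit sphere and $\xi>0$ is independent of $W$.

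### 3.1 Kendall's tau Statistic

A machine turns its $n$ observations into $\lfloor n/2\rfloor$ independent sign vectors $\sigma_i=\operatorname{sign}(X_{2i}-X_{2i-1})\in\{\pm1\}^d$. Kendall's tau $\tau_{jk}=\mathbb E\sigma_{ij}\sigma_{ik}$ satisfies $\Sigma^*_{jk}=\sin(\pi\tau_{jk}/2)$ (Lindskog, McNeil and Schmock, 2003).

The usual plug-in estimator has a bias that averaging over machines does not remove, so we correct it. Given $h$ sign vectors, let $u_{v,jk}$ be the average of $\prod_{i\in J}\sigma_{ij}\sigma_{ik}$ over all $v$-element subsets $J\subseteq[h]$. Then $\mathbb Eu_{v,jk}=\tau_{jk}^v$. Define
$$
\widetilde\Sigma_{jk}=\sum_{v\le h,\ v\text{ odd}}(-1)^{(v-1)/2}\frac{(\pi/2)^v}{v!}\,u_{v,jk}. \tag{3.1}
$$
This depends only on $\sum_i\sigma_{ij}\sigma_{ik}$, so it can be tabulated. The triangle inequality and Taylor's theorem give
$$
|\widetilde\Sigma_{jk}|\le3,\qquad |\mathbb E\widetilde\Sigma_{jk}-\Sigma^*_{jk}|\le\frac{(\pi/2)^{h+1}}{(h+1)!}\le Ce^{-4(h+1)}. \tag{3.2}
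$$
Replacing one sign vector changes $u_{v,jk}$ by at most $2v/h$. It therefore changes $\widetilde\Sigma_{jk}$ by at most $\pi\cosh(\pi/2)/h\le8/h$.

### 3.2 Rank-based Pilot Estimator

Let $M$ be a known bound on $\|\Theta^*\|_1$. Given $h$ sign vectors, put $\widehat\Sigma_{jk}=\sin\big(\frac{\pi}{2h}\sum_i\sigma_{ij}\sigma_{ik}\big)$ and $\epsilon_h=20M^2\sqrt{\Lambda/h}$. For each column $j$, solve the CLIME program
$$
\min\|\theta\|_1\quad\text{subject to}\quad\|\widehat\Sigma\theta-e_j\|_\infty\le5M\sqrt{\Lambda/h}.
$$
Symmetrize by keeping the entry of smaller modulus in each pair, and threshold at $\epsilon_h/2$. We call the result the *pilot* $\check\Theta$. If a program is infeasible, or if $\|\check\Theta\|_1>M$, we set $\check\Theta=0$.

## 4 The Proposed Distributed Algorithm

### 4.1 Problem Setting

Each of $m$ workers holds $n$ observations, and all $N=mn$ observations are independent with the same law. We use the blackboard model. Bits are written one at a time and are visible to everyone. The previous bits determine who writes next, and the new bit is a measurable function of that worker's data and the previous bits. All choices may also depend on a shared random seed. The output is a function of the seed and the transcript $\Pi$.

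A protocol has *budget $b$* if it never writes more than $B=mb$ bits in total, where $B$ is an integer. There is no restriction on computation, on the number of rounds, or on how the bits are divided among workers. Protocols with a master machine or with private messages are special cases.

### 4.2 Multilevel Latent Precision Matrix Estimation

Each entry is assigned a random precision. At level $i$ it is averaged over $4^i$ workers, and it reaches that level with probability $\pi_i$. For sufficiently large constants $C_1,C_2\ge1$, set
$$
a=\frac{B}{8C_2d^2\Lambda^2},\qquad \pi_i=\min\{1,a4^{-i}\},\qquad t_i=C_12^{-i}\sqrt{\Lambda/n}.
$$
Let $q$ be the largest integer with $4^q\le\max\{1,\min\{\lceil m/2\rceil,as\}\}$. The seed supplies independent uniform variables $\zeta_{jk}=\zeta_{kj}$ on $[0,1]$, for $j\le k$.

A worker can communicate $\sum_i\sigma_i\sigma_i^\top$ in $k_0\le\min\{nd,Cd^2\Lambda\}$ bits, by sending either the sign vectors or the sums. Put $m_0=\min\{\lfloor m/2\rfloor,\lfloor B/(2k_0)\rfloor\}$.

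**Algorithm 1** (Multilevel distributed estimation)

*Round 1.* The last $m_0$ workers send $\sum_i\sigma_i\sigma_i^\top$. The pilot $\check\Theta$ is computed from their pooled sign vectors. If $n\le\Lambda d/s$, output $\widehat\Theta=\check\Theta$ and stop.

*Round 2, workers.* Each worker $l\le4^q$ computes $\widetilde\Sigma^{(l)}$ by (3.1) and
$$
\widetilde\Theta^{(l)}=2\check\Theta-\check\Theta\widetilde\Sigma^{(l)}\check\Theta,
$$
with entries rounded to multiples of $1/N$. These entries are bounded, and $C_2$ is chosen so that each takes at most $C_2\Lambda$ bits. Define
$$
\Theta^{[i]}=\mathrm{HT}\Big(4^{-i}\sum_{l\le4^i}\widetilde\Theta^{(l)},\,t_i\Big),\qquad 0\le i\le q.
$$
Worker 1 sends the nonzero entries of $\Theta^{[0]}$. For each $1\le i\le q$ and each $j\le k$ with $\zeta_{jk}\le\pi_i$, the workers $l\le4^i$ send $\widetilde\Theta^{(l)}_{jk}$.

*Round 2, master.* Output
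$$
\widehat\Theta_{jk}=\Theta^{[0]}_{jk}+\sum_{i=1}^q\frac{\mathbb 1(\zeta_{jk}\le\pi_i)}{\pi_i}\big(\Theta^{[i]}_{jk}-\Theta^{[i-1]}_{jk}\big). \tag{4.1}
$$
If level 0, or the remaining levels together, would need more than $B/4$ bits, those bits are not sent and the output is zero.

In the *one-round version*, Round 1 is omitted. Each worker computes its own pilot from half of its sign vectors, and computes $\widetilde\Sigma^{(l)}$ from the other half.

## 5 Main Theory

We use the assumptions of Xu, Tian and Gu (2016), written with a single constant.

**Assumption 5.1.** For a fixed $M\ge2$, we have $\|\Theta^*\|_1\le M$ and $\|\Sigma^*\|_1\le M$, and every row of $\Theta^*$ has at most $s$ nonzero entries.

Let $\mathcal P(s,M)$ be the set of transelliptical laws that satisfy this assumption. The minimax error $\mathfrak R(b)$ is the infimum of those $\epsilon$ for which some protocol with budget $b$ achieves $\|\widehat\Theta-\Theta^*\|_2\le\epsilon$ with probability at least $3/4$ under every law in $\mathcal P(s,M)$. Recall $b_*$ and $\mathcal E$ from (1.1).

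### 5.1 Upper and Lower Bounds

**Theorem 5.2.** Let Assumption 5.1 hold.

(a) If $s^2\le d$ and $m\ge C\Lambda^3\mathcal E$, then with probability at least $1-C/d$, Algorithm 1 satisfies
$$
\|\widehat\Theta-\Theta^*\|_2\le Cs\sqrt{\frac\Lambda N\Big(1+\frac{\Lambda^4b_*}{b}\Big)}. \tag{5.1}
$$

(b) If $m\le\sqrt{N/(s^2\Lambda)}$ and $mb\ge Csd\Lambda$, then the one-round version satisfies (5.1) with $d^2/s$ in place of $b_*$, with the same probability.

**Theorem 5.3.** If $s\ge3\log d$ and $b\ge d$, then for all $m$ and $n$,
$$
\mathfrak R(b)\ge\frac{c}{\Lambda^2}\sqrt{\frac{\min\{\mathcal E,m,d\}}{N}}.
$$
This remains true if $\mathcal P(s,M)$ is restricted to centered Gaussian laws.

The two theorems together give the minimax rate.

**Corollary 5.4.** If $3\log d\le s\le\sqrt d$, $b\ge d$, $\mathcal E\le2d$ and $m\ge C\Lambda^3\mathcal E$, then
$$
c\Lambda^{-2}\sqrt{\mathcal E/N}\le\mathfrak R(b)\le C\Lambda^{5/2}\sqrt{\mathcal E/N}.
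$$

**Remark 5.5.** Given $s^2\le d$, the condition $\mathcal E\le2d$ holds for every $b\ge sd$, and so for every budget that allows one sparse matrix per worker. If $n\le d/s^2$, it holds for every $b\ge d$. The condition on $m$ says that the rate $\sqrt{\mathcal E/N}$ is below the parametric rate $n^{-1/2}$ of one machine by a logarithmic factor.

### 5.2 The Cost of the Centralized Rate

**Corollary 5.6.** Let $K\ge1$, $s\ge3\log d$, $b\ge d$ and $\min\{m,d\}\ge CK^2s^2\Lambda^5$.

(i) If $b\ge\Lambda^4d\min\{n,d/s\}$, then $\mathfrak R(b)\le Cs\sqrt{\Lambda/N}$.

(ii) If $\mathfrak R(b)\le Ks\sqrt{\Lambda/N}$, then $b\ge c\,d\min\{n,d/s\}/(K^2\Lambda^5)$.

(iii) If a protocol with budget $b$ has entrywise error at most $K\sqrt{\Lambda/N}$ with probability at least $3/4$ throughout $\mathcal P(s,M)$, then $b\ge c\,d\min\{n,d\}/(K^2\Lambda^6)$.

**Remark 5.7.** Part (iii) is in the spirit of Dagan and Shamir (2018), and we include it for comparison with part (i). As an example, take $n=d$, $s=d^{1/5}$ and $m=d^{1/2}$, which satisfy the conditions of Xu, Tian and Gu. Up to logarithms, their spectral rate costs $d^{9/5}$ bits per machine and is attained in one round, whereas their entrywise rate costs $d^2$ bits.

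## 6 Proofs of the Main Theory

### 6.1 Proof of Theorem 5.2

The first lemma is the standard analysis of CLIME. Its proof is in Appendix A.

**Lemma 6.1.** With probability at least $1-(Nd)^{-2}$, a pilot based on $h$ sign vectors satisfies
$$
\operatorname{supp}\check\Theta\subseteq\operatorname{supp}\Theta^*,\qquad\|\check\Theta-\Theta^*\|_{\infty,\infty}\le\epsilon_h. \tag{6.1}
$$

**Lemma 6.2.** Let $n\ge\Lambda$ and $B\ge Csd\Lambda$. Condition on the pilots, and suppose that each satisfies (6.1) with
$$
s\epsilon_h^2\le C_0\sqrt{\Lambda/(4^qn)}. \tag{6.2}
$$
If $C_1$ is large enough in terms of $C_0$ and $M$, then with probability at least $1-C/d$, Round 2 stays within its budget and
$$
\|\widehat\Theta-\Theta^*\|_2^2\le C\Big(\frac{s^2\Lambda}{N}+\frac{sd^2\Lambda^5}{Nb}\Big).
$$

*Proof.* **Accuracy of each level.** With $\Delta=\check\Theta-\Theta^*$ we have
$$
2\check\Theta-\check\Theta\Sigma^*\check\Theta=\Theta^*-\Delta\Sigma^*\Delta,\qquad\|\Delta\Sigma^*\Delta\|_{\infty,\infty}\le Ms\epsilon_h^2.
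$$
Each $\widetilde\Sigma^{(l)}$ uses at least $\lfloor n/4\rfloor$ sign vectors that are independent of the pilots. By (3.2) and $n\ge\Lambda$, its bias and the rounding together contribute at most $C/N$ to an entry of $\widetilde\Theta^{(l)}$. Before rounding, one sign vector changes such an entry by at most $C/n$.

McDiarmid's inequality and a union bound show that, with probability at least $1-1/d$,
$$
\Big\|4^{-i}\sum_{l\le4^i}\widetilde\Theta^{(l)}-\Theta^*\Big\|_{\infty,\infty}\le t_i\qquad(0\le i\le q).
$$
Fix data for which this holds. By (1.2), every $\Theta^{[i]}$ is supported on $\operatorname{supp}\Theta^*$. Moreover $\|\Theta^{[q]}-\Theta^*\|_2\le2st_q$, and the increments $D^{[i]}=\Theta^{[i]}-\Theta^{[i-1]}$ have entries bounded by $6t_i$.

**Sampling error.** Put $t_*=t_0/\sqrt a$ and $G=\widehat\Theta-\Theta^{[q]}$, with $\widehat\Theta$ given by (4.1). The entries
$$
G_{jk}=\sum_{1\le i\le q:\ \pi_i<1}\Big(\frac{\mathbb 1(\zeta_{jk}\le\pi_i)}{\pi_i}-1\Big)D^{[i]}_{jk},\qquad j\le k,
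$$
are independent and centered, and they vanish outside $\operatorname{supp}\Theta^*$.

For $i\le i'$, the covariance of the two corresponding terms has modulus at most $36t_it_{i'}/\pi_i=36t_*^22^{i-i'}$. Hence $\mathbb EG_{jk}^2\le108qt_*^2$. If $q=0$ then $G=0$. Otherwise $4^q\le as$, and
$$
|G_{jk}|\le\sum_{i\le q}6t_02^i/a\le12\sqrt s\,t_*.
$$
Write $G$ as a sum of independent symmetric matrices, one for each pair $j\le k$. The sum of their expected squares is diagonal, with entries at most $108sqt_*^2$. Since $q\le\Lambda$, Lemma B.3 gives $\|G\|_2\le C\Lambda\sqrt s\,t_*$ with probability at least $1-1/d$.

The definition of $q$ gives $4^{-q}\le8/m+4/(as)$, so $s^2t_q^2\le Cs^2\Lambda/N+4st_*^2$. Since $t_*^2\le Cd^2\Lambda^3/(Nb)$, the error bound follows.

**Communication.** Level 0 takes at most $Csd\Lambda\le B/4$ bits. The other levels have expected total cost at most $d^2qaC_2\Lambda\le B/8$. This cost is a sum of independent nonnegative contributions of the pairs, each at most $2asC_2\Lambda\le B/d$. Its variance is therefore at most $B^2/(8d)$, and it exceeds $B/4$ with probability at most $8/d$. ∎

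*Proof of Theorem 5.2.* For (b), the hypothesis reads $ms^2\Lambda\le n$. All local pilots satisfy (6.1) with probability at least $1-1/d$, and
$$
s\epsilon_h^2\le Cs\Lambda/n\le C\sqrt{\Lambda/N}.
$$
Since $4^q\le m$, Lemma 6.2 applies.

For (a), the hypothesis gives $B\ge C\Lambda^3s^2b_*\ge C\Lambda^3sd\min\{n,d\}$. Thus $m_0\ge1$ and $B\ge Csd\Lambda$. Round 1 costs at most $B/2$ bits, and its pilot has
$$
\epsilon_h^2\le\frac{C\Lambda}{N}\Big(1+\frac{k_0}b\Big).
$$
If $n\le\Lambda d/s$, then $k_0\le nd\le\Lambda b_*$, and $\|\check\Theta-\Theta^*\|_2\le s\epsilon_h$ proves (5.1).

Otherwise $n>\Lambda$ and $b_*=d^2/s$, and it remains to check (6.2). Let $\varrho=s\min\{n,d\}/d$. Then $\varrho\ge1$, $\varrho^2\le s^2n/d\le n$ and $k_0\le C\Lambda\varrho b_*$. It follows that
$$
s\epsilon_h^2\le\frac{C\Lambda^2\varrho\,\mathcal E}{sN}.
$$
Also $as\le mb/b_*$ and $m\ge\mathcal E$, so $4^q\le2ms^2/\mathcal E$. Therefore
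$$
(s\epsilon_h^2)^2\cdot\frac{4^qn}{\Lambda}\le\frac{C\Lambda^3\varrho^2\mathcal E}{N}\le\frac{C\Lambda^3\mathcal E}{m}\le C,
$$
which is (6.2). ∎

### 6.2 A Testing Bound for One Vertex

Let $p=\lfloor d/2\rfloor$. Let $P$ be a law for one worker's data under which the data include

- a matrix $U\in\mathbb R^{n\times p}$ with columns $U_j$ and independent $N(0,\Gamma)$ rows, where $\|\Gamma\|_1\le2$;
- a vector $V\sim N(0,I_n)$ that is independent of all the worker's other data.

For $\rho>0$ put
$$
\phi_j=\exp\big(\rho\langle U_j,V\rangle-\rho^2\|U_j\|_2^2/2\big).
$$
For a tuple $S=(j_1,\dots,j_r)\in[p]^r$, with repetitions allowed, let $P_S$ be the probability law with $dP_S\propto\prod_{i}\phi_{j_i}\,dP$. Under $P_S$ the vertex $V$ is joined to the vertices listed in $S$.

**Proposition 6.3.** Fix a deterministic protocol. Let $\delta$ be the total variation distance between the laws of $\Pi$ under $P^{\otimes m}$ and under $p^{-r}\sum_SP_S^{\otimes m}$. Let
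$$
\mathcal I=\sum_{l=1}^mI(V^{(l)};\Pi\mid U^{(l)}),
$$
computed under $P^{\otimes m}$. Suppose that $2\le r\le p$ and $r\rho\sqrt n\,\Lambda^2\le c$. Then for every integer $1\le w\le p/2$,
$$
\delta^2\le C\Big(\kappa+\frac{rw}p+r^2N\rho^2\Big(\frac1p+\rho^2\Big)\Big),\qquad
\kappa=\rho^2\Lambda^3\min\Big\{\Big(1+\frac nw\Big)(m+\mathcal I),\,N\Big\}.
$$

Each term reflects a way of detecting the edges. The term $\kappa$ bounds the probability that the protocol examines $w$ candidate neighbours closely. The term $rw/p$ bounds the chance that $w$ candidates include a true neighbour. The last two terms correspond to tests based on $\sum_j\langle U_j,V\rangle$ and on the variance of $V$.

We need two lemmas. The first replaces $\phi_j-1$ by a bounded function and is proved in Appendix A. For a law $Q$ of one worker's data, write
$$
\mathcal D(Q)=\mathbb E_{U\sim Q}\,\mathrm{KL}\big(Q_{V\mid U}\,\|\,N(0,I_n)\big).
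$$

**Lemma 6.4.** Under the hypotheses of Proposition 6.3, there are functions $\eta=(\eta_1,\dots,\eta_p)$ of $(U,V)$ with $\mathbb E_P\eta_j=0$ and $|\eta_j|\le\gamma:=C\rho\sqrt n\Lambda$ such that the following hold.

(a) Let $\widetilde Z(S)=\mathbb E_P\prod_i(1+\eta_{j_i})$ and $d\widetilde P_S=\widetilde Z(S)^{-1}\prod_i(1+\eta_{j_i})\,dP$. Then $\widetilde P_S^{\otimes m}$ is within total variation distance $1/d$ of $P_S^{\otimes m}$.

(b) We have
$$
m\log\widetilde Z(S)\le CN\rho^2\sum_{i<i'}|\Gamma_{j_ij_{i'}}|+CN\rho^4r^2+1/d.
$$

(c) For every $Q\ll P$ and every unit vector $y$ with at most $k$ nonzero entries,
$$
\mathbb E_Q\langle y,\eta\rangle^2\le C\rho^2(n+k\Lambda)(1+\mathcal D(Q)).
$$

The second lemma is the mean-field step. It says that the log-likelihood of a random tuple of edges is, on average, almost at least the sum of the individual log-likelihoods. The reason is that the leading interaction is a covariance matrix, and so has a favourable sign.

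**Lemma 6.5.** Let $|\eta_j|\le\gamma$ with $r\gamma\le1/8$. For a probability measure $Q$ and a tuple $S$, put $f(S)=\mathbb E_Q\prod_i(1+\eta_{j_i})$. Then for every probability vector $\nu$ on $[p]$,
$$
\mathbb E_{S\sim\nu^{\otimes r}}\log f(S)\ge r\sum_j\nu_j\log f(j)-4r^2\gamma^2p\,\|\nu\|_\infty^2\,\|\mathbb E_Q\eta\eta^\top\|_2.
$$

*Proof.* Let $g_i=\mathbb E_{S\sim\nu^{\otimes i}}\log f(S)$, so that $g_0=0$. For a tuple $S$ of length at most $r-2$, let $Q^S$ have density $f(S)^{-1}\prod_i(1+\eta_{j_i})$ with respect to $Q$. This density is at most $((1+\gamma)/(1-\gamma))^r\le2$. We have
$$
\frac{f(S,j,j')\,f(S)}{f(S,j)\,f(S,j')}=1+R_{jj'},\qquad
R_{jj'}=\frac{\operatorname{Cov}_{Q^S}(\eta_j,\eta_{j'})}{(1+\mathbb E_{Q^S}\eta_j)(1+\mathbb E_{Q^S}\eta_{j'})}.
$$
The matrix $R$ is positive semidefinite, its entries have modulus at most $2\gamma^2$, and $\|R\|_2\le4\|\mathbb E_Q\eta\eta^\top\|_2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
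$$
\sum_{j,j'}\nu_j\nu_{j'}\log(1+R_{jj'})\ge\nu^\top R\nu-\|\nu\|_\infty^2\operatorname{tr}(R)\|R\|_2\ge-\varepsilon,
$$
where $\varepsilon=8\gamma^2p\|\nu\|_\infty^2\|\mathbb E_Q\eta\eta^\top\|_2$. Averaging over $S$ gives $g_{i+2}-2g_{i+1}+g_i\ge-\varepsilon$. Summing twice gives $g_r\ge rg_1-\binom r2\varepsilon$. ∎

*Proof of Proposition 6.3.* Probabilities and expectations without a subscript refer to $P^{\otimes m}$. Since $c$ is small, $r\gamma\le1/8$ and $\gamma\le1/(24\Lambda)$. By Lemma 6.4(a), replacing $P_S$ with $\widetilde P_S$ changes $\delta$ by at most $1/d$, so we work with $\widetilde P_S$.

Pad the transcript to exactly $B$ bits, and let $\mathcal F_t$ be generated by its first $t$ bits. Every atom of $\mathcal F_t$ is a product of sets, one for each worker. Thus the conditional law of the data given $\mathcal F_t$ is a product $\bigotimes_lQ_{l,t}$, and only one factor changes at each step. Define
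$$
x_{lj}(t)=\mathbb E_{Q_{l,t}}\eta_j,\qquad L_j(t)=\prod_l(1+x_{lj}(t)).
$$
For $|\lambda|\le12\Lambda$, the product structure shows that
$$
\prod_l(1+\lambda x_{lj}(t))=\mathbb E\Big[\prod_l(1+\lambda\eta_j^{(l)})\,\Big|\,\mathcal F_t\Big] \tag{6.3}
$$
is a positive martingale with mean one.

**Step 1: an information bound.** Let $\omega_k(Q)$ be the supremum of $k^{-1}\mathbb E_Q\langle y,\eta\rangle^2$ over unit vectors $y$ with at most $k$ nonzero entries. Always $\omega_k(Q)\le\gamma^2$. For any stopping time $t\le B$, data processing gives $\mathbb E\mathcal D(Q_{l,t})\le I(V^{(l)};\Pi\mid U^{(l)})$. By Lemma 6.4(c),
$$
\mathbb E\sum_l\omega_k(Q_{l,t})\le C\kappa/\Lambda\qquad(w\le k\le p). \tag{6.4}
$$

**Step 2: few candidates are examined closely.** Let $T_j$ be the first time that $|\log L_j(t)|\ge1$, or $\infty$ if there is no such time. One step changes $\log L_j$ by at most $\log\frac{1+\gamma}{1-\gamma}\le1$. Hence
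$$
e^{-2}\le L_j(t)\le e^2\qquad(t\le T_j). \tag{6.5}
$$

Suppose that $T_j<\infty$ and $\sum_lx_{lj}(T_j)^2\le1/(48\Lambda)$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we have $|\sum_lx_{lj}(T_j)|\ge1/2$. For one of the choices $\lambda=\pm12\Lambda$, the logarithm of (6.3) at time $T_j$ is then at least $6\Lambda-3\Lambda$. The maximal inequality for positive martingales gives
$$
\mathbb P\Big(T_j<\infty,\ \sum_lx_{lj}(T_j)^2\le\frac1{48\Lambda}\Big)\le2(Nd)^{-3}. \tag{6.6}
$$

Order the indices with finite $T_j$ lexicographically by $(T_j,j)$. Let $H$ consist of the first $w$ of them, or of all of them if there are fewer than $w$. Whether $j\in H$ is known at time $T_j$. Thus (6.6) and the conditional Jensen inequality give
$$
\begin{aligned}
\mathbb E|H|&\le48\Lambda\,\mathbb E\sum_{j\in H}\sum_lx_{lj}(T_j)^2+\frac1d\\
&\le48\Lambda\,\mathbb E\sum_l\sum_{j\in H}x_{lj}(B)^2+\frac1d.
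\end{aligned}
$$
The set $H$ is determined by the transcript and has at most $w$ elements, so $\sum_{j\in H}x_{lj}(B)^2\le w\,\omega_w(Q_{l,B})$.

Let $T$ be the first time $t$ at which at least $w$ indices have $T_j\le t$, or $T=B$ if this never happens. By (6.4),
$$
\mathbb P(T<B)\le\mathbb E|H|/w\le C\kappa+1/d. \tag{6.7}
$$

**Step 3: the mixture likelihood ratio at time $T$.** Let $\mathcal K=\{j:T_j\ge T\}$. Fewer than $w$ indices lie outside $\mathcal K$. Define
$$
\bar L=\frac1p\sum_{j\in\mathcal K}L_j(T),\qquad\nu_j=\frac{L_j(T)\mathbb 1(j\in\mathcal K)}{p\bar L}.
$$
By (6.5), $\bar L\le e^2$ and $\|\nu\|_\infty\le2e^4/p$. Optional stopping gives $\mathbb EL_j(T\wedge T_j)=1$ for every $j$. Averaging over $j$ and using (6.5) again,
$$
\mathbb E\bar L\ge1-e^2w/p. \tag{6.8}
$$

Put $f_l(S)=\mathbb E_{Q_{l,T}}\prod_i(1+\eta_{j_i})$. The likelihood ratio of the mixture on $\mathcal F_T$ is
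$$
F=p^{-r}\sum_S\widetilde Z(S)^{-m}\prod_lf_l(S).
$$
Restrict the sum to $S\in\mathcal K^r$, write it as an expectation under $\nu^{\otimes r}$, and apply Jensen's inequality. This gives
$$
\log F\ge\mathbb E_{S\sim\nu^{\otimes r}}\Big[\sum_l\log f_l(S)-m\log\widetilde Z(S)-\sum_{i=1}^r\log(p\nu_{j_i})\Big].
$$

Apply Lemma 6.5 to each $f_l$. For $j\in\mathcal K$ we have $\sum_l\log f_l(j)=\log L_j(T)=\log(p\nu_j)+\log\bar L$, so the individual log-likelihoods cancel and leave $r\log\bar L$. For the middle term use Lemma 6.4(b) and $\sum_{j,j'}\nu_j\nu_{j'}|\Gamma_{jj'}|\le2\|\nu\|_\infty$. We obtain $\log F\ge r\log\bar L-Y$, where
$$
Y=C\sum_l\omega_p(Q_{l,T})+Cr^2N\rho^2\Big(\frac1p+\rho^2\Big)+\frac1d.
$$

**Step 4: conclusion.** It follows that $F^{1/r}\ge\bar Le^{-Y/r}\ge\bar L-e^2Y/r$. The function $\alpha\mapsto(F^\alpha-1)/\alpha$ is nondecreasing and $r\ge2$. By (6.8),
$$
2\,\mathbb E(1-\sqrt F)\le r\,\mathbb E(1-F^{1/r})\le e^2\Big(\frac{rw}p+\mathbb EY\Big). \tag{6.9}
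$$
The left side bounds the square of the total variation distance $\delta_T$ on $\mathcal F_T$.

For any event $E\in\mathcal F_B$, the event $E\cap\{T=B\}$ belongs to $\mathcal F_T$. So the probability of $E$ under $P^{\otimes m}$ exceeds its probability under the mixture by at most $\mathbb P(T<B)+\delta_T$. Hence
$$
\delta\le\min\{1,\ \mathbb P(T<B)+\delta_T+1/d\}.
$$
The proposition follows from (6.4), (6.7) and (6.9), since $1/d\le rw/p$. ∎

### 6.3 Proof of Theorem 5.3

We may assume that $s\le\sqrt d$. Otherwise we replace $s$ by $\lfloor\sqrt d\rfloor$, which changes $\min\{\mathcal E,m,d\}$ by at most a constant factor. For small constants $\alpha$ and $\beta$ to be chosen, set
$$
r=\lfloor s/8\rfloor,\qquad w=\lceil\alpha p/r\rceil,\qquad\rho^2=\frac{\beta\min\{\mathcal E,m,d\}}{\Lambda^4s^2N}.
$$
Then $s\rho\sqrt n\Lambda^2\le\sqrt\beta$.

**The prior.** Generate a $p\times p$ matrix $A$ with independent columns. For column $k$, draw a fair bit $z_k$. If $z_k=0$, the column is zero. If $z_k=1$, it is $\sum_{i\le r}e_{j_i}$ for a uniform tuple in $[p]^r$.

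Call $A$ *admissible* if all its row sums are at most $s-1$. A row sum is stochastically dominated by a $\mathrm{Bin}(rp,1/p)$ variable. So $A$ fails to be admissible with probability at most $p(er/s)^s\le pe^{-s}\le d^{-2}$.

Let the observations be centered Gaussian with precision matrix
$$
\Omega_A=\begin{pmatrix}I+\rho^2\operatorname{diag}(A\mathbf 1)&-\rho A\\-\rho A^\top&I\end{pmatrix},
$$
with one more independent standard normal coordinate if $d$ is odd. If the row sums of $A$ are at most $2s$ and $\beta$ is small, then $\|\Omega_A-I\|_1\le1/10$ and $\|\Omega_A^{-1}-I\|_1\le1/9$.

The latent precision matrix is $\Theta_A=D^{1/2}\Omega_AD^{1/2}$, where $D=\operatorname{diag}(\Omega_A^{-1})$ has diagonal entries in $[8/9,10/9]$. For admissible $A$, the law therefore belongs to $\mathcal P(s,2)$.

**From estimation to testing.** The sum $\sum_{j\le p}(\Theta_A)_{j,p+k}$ equals zero if $z_k=0$, and is at most $-8r\rho/9$ if $z_k=1$. Let $\widehat z_k=1$ if the corresponding sum for $\widehat\Theta$ is at most $-4r\rho/9$, and let $\widehat z_k=0$ otherwise. Applying $(\widehat\Theta-\Theta_A)^\top$ to the indicator vector of $[p]$ shows that
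$$
\#\{k:\widehat z_k\ne z_k\}\,(4r\rho/9)^2\le p\,\|\widehat\Theta-\Theta_A\|_2^2.
$$
Suppose that some protocol has error at most $r\rho/9$ with probability at least $3/4$ for every admissible $A$. Then
$$
\frac1p\sum_k\mathbb P(A\text{ admissible},\ \widehat z_k\ne z_k)\le\frac1{16}+\frac14=\frac5{16}. \tag{6.10}
$$
Fix a value of the seed for which (6.10) holds, so that the protocol is deterministic.

**Dividing information among columns.** Let $U^{(l)}$ be the first $p$ columns of worker $l$'s data, and let $V_k^{(l)}$ be column $p+k$. For admissible $A$ with $z_k=0$, put $\mathcal I_k(A)=\sum_lI(V^{(l)}_k;\Pi\mid U^{(l)})$.

The vectors $V_k^{(l)}$ with $z_k=0$ are mutually independent, and are independent of $\mathbf U=(U^{(l)})_l$. Hence
$$
\sum_{k:z_k=0}\mathcal I_k(A)\le\sum_{k:z_k=0}\sum_lI(V_k^{(l)};\Pi\mid\mathbf U)\le B\log2\le B.
$$

Let $A^{-k}$ be $A$ with column $k$ set to zero. If $A^{-k}$ is admissible, then testing $z_k$ given $A^{-k}$ is exactly the problem of Proposition 6.3, with $\mathcal I=\mathcal I_k(A^{-k})$. Denote its total variation distance by $\delta_k$. If $A^{-k}$ is not admissible, set $\delta_k=\mathcal I_k(A^{-k})=0$. Since $z_k$ is a fair bit independent of $A^{-k}$,
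$$
\frac1p\sum_k\mathbb E\,\mathcal I_k(A^{-k})=\frac2p\,\mathbb E\Big[\mathbb 1(A\text{ admissible})\sum_{k:z_k=0}\mathcal I_k(A)\Big]\le\frac{2B}p.
$$

**Applying the testing bound.** The quantity $\kappa$ is concave and nondecreasing in $\mathcal I$. Because $b\ge d$,
$$
\Big(1+\frac nw\Big)\Big(m+\frac{2B}p\Big)\le\frac C\alpha\Big(1+\frac{ns}d\Big)\frac{mb}d\le\frac C\alpha\cdot\frac{Nb}{b_*}.
$$
So the average of $\kappa$ is at most
$$
\frac C\alpha\,\Lambda^3N\rho^2\min\{1,b/b_*\}\le\frac{C\beta}\alpha.
$$

For the other terms, $rw/p\le2\alpha$ when $d$ is large, and $r^2N\rho^2/p\le C\beta$. Also $N\rho^2\le1+b_*/b\le2n$, so $r^2N\rho^4\le2r^2n\rho^2\le2\beta$. Proposition 6.3 now gives
$$
\frac1p\sum_k\mathbb E\delta_k^2\le C(\alpha+\beta/\alpha).
$$
Choose $\alpha$ and then $\beta$ so that the right side is at most $1/100$.

A test between two equally likely hypotheses at distance $\delta_k$ errs with probability at least $(1-\delta_k)/2$. The left side of (6.10) is therefore at least
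$$
\frac12\Big(1-\frac1{10}\Big)-2d^{-2}>\frac5{16}.
$$
This contradiction shows that $\mathfrak R(b)\ge r\rho/9\ge cs\rho$. ∎

### 6.4 Proof of Corollary 5.6

In part (i) we have $\mathcal E\le2s^2$, so Theorem 5.2(a) applies.

In part (ii), Theorem 5.3 gives $\min\{\mathcal E,m,d\}\le C'K^2s^2\Lambda^5$. If the constant in the hypothesis exceeds $C'$, the minimum must equal $\mathcal E$. Hence $b_*/b\le C'K^2\Lambda^5$.

For part (iii), restrict to $\mathcal P(s_0,M)$ with $s_0=\lceil3\log d\rceil$. By (1.2), thresholding gives spectral error at most $2Ks_0\sqrt{\Lambda/N}$ on this class. Apply part (ii) with $s_0$ and $2K$, and use $\min\{n,d/s_0\}\ge\min\{n,d\}/s_0$. ∎

## 7 Application to Gaussian Graphical Models

The lower bound uses only Gaussian laws, and the upper bound uses only ranks. Corollary 5.4 therefore holds for every model between the two, including Gaussian copula models. Unknown margins and heavy tails cost at most logarithmic factors. The same rate holds for the ordinary Gaussian precision matrix.

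**Corollary 7.1.** Consider the centered Gaussian laws in $\mathcal P(s,M)$ whose variances lie in $[1/M,M]$. Corollary 5.4 holds for estimating their inverse covariance matrix $\Omega^*$.

*Proof.* The proof of Theorem 5.3 applies with $\Omega_A$ in place of $\Theta_A$, because the relevant column sums of $\Omega_A$ are $0$ and $-r\rho$.

For the upper bound, write $\Omega^*=D^{-1/2}\Theta^*D^{-1/2}$, where $D$ is the diagonal matrix of variances. Spend half of the budget on Algorithm 1. Since $b\ge d$, the other half allows $cm/\Lambda$ workers to send their $d$ empirical second moments, capped at $Nd$ and rounded to multiples of $1/N$. Average these and project onto $[1/M,M]$ to obtain $\widehat D$.

Bernstein's inequality gives $\|\widehat D-D\|_2\le C\Lambda/\sqrt N$ with probability at least $1-C/d$. On this event,
$$
\|\widehat D^{-1/2}\widehat\Theta\widehat D^{-1/2}-\Omega^*\|_2\le M\|\widehat\Theta-\Theta^*\|_2+C\Lambda/\sqrt N.\qquad∎
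$$

## 8 Conclusions

We have determined, up to logarithmic factors, the trade-off between communication and spectral accuracy for transelliptical graphical models in the range of Corollary 5.4. The centralized rate costs $d\min\{n,d/s\}$ bits per machine. Two rounds attain this cost, and further interaction does not reduce it.

Some questions remain open. We have not optimized the powers of $\Lambda$, and the algorithm uses knowledge of $s$ and $M$. The lower bound stops growing once $\mathcal E$ exceeds $\min\{m,d\}$, and we do not claim the exact rate there. In particular, the saving in Theorem 5.2(b) also holds with fewer than $s^2$ machines, but we have not shown that it is optimal in that range.

## A Proofs of Technical Lemmas

*Proof of Lemma 6.1.* By Hoeffding's inequality, all empirical values of Kendall's tau are within $3\sqrt{\Lambda/h}$ of their means, except with probability $d^2e^{-9\Lambda/2}\le(Nd)^{-2}$. On this event, $\|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}\le\epsilon:=5\sqrt{\Lambda/h}$.

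The column $\Theta^*e_j$ is then feasible, so the solution $\widehat\theta$ has $\|\widehat\theta\|_1\le M$. Consequently
$$
\|\widehat\theta-\Theta^*e_j\|_\infty\le M\|\Sigma^*\widehat\theta-e_j\|_\infty\le2M^2\epsilon=\epsilon_h/2.
$$
Symmetrization preserves both bounds, and (1.2) completes the proof. ∎

*Proof of Lemma 6.4.* Unless indicated otherwise, expectations and norms refer to $P$. We have $\mathbb E[\phi_j\mid U]=1$. The variable $\langle U_j,V\rangle$ has the law of $\|U_j\|_2$ times an independent standard normal variable. Hence
$$
\|\log\phi_j\|_{\psi_1}\le C(\rho\sqrt n+\rho^2n)\le C\rho\sqrt n.
$$
Since $r\rho\sqrt n$ is small, every product of at most $r$ of the $\phi_j$ has $L^4$ norm at most 2. If the constant in $\gamma$ is large, then also $P(|\phi_j-1|>\gamma/2)\le(Nd)^{-50}$.

Let $\mathcal G$ be the event that $\|U_J\|_2^2\le C(n+|J|\Lambda)$ for every nonempty set $J$ of columns. Lemma B.1 with $x^2=120|J|\Lambda$ and a union bound give $P(\mathcal G^c)\le(Nd)^{-50}$.

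Let $\chi_j$ be $\phi_j-1$ clipped to $[-\gamma/2,\gamma/2]$, and define
$$
\eta_j=\mathbb 1_{\mathcal G}\cdot\big(\chi_j-\mathbb E[\chi_j\mid U]\big).
$$
Then $|\eta_j|\le\gamma$ and $\mathbb E[\eta_j\mid U]=0$. By Hölder's inequality,
$$
\|\phi_j-1-\eta_j\|_{L^2}\le\|\phi_j-1\|_{L^4}\Big(P(\mathcal G^c)^{1/4}+P(|\phi_j-1|>\gamma/2)^{1/4}\Big)\le(Nd)^{-10}.
$$

(a) Replace the factors one at a time, and use $(1+\gamma)^r\le2$ and the Cauchy–Schwarz inequality. This gives
$$
\Big\|\prod_i(1+\eta_{j_i})-\prod_i\phi_{j_i}\Big\|_{L^1}\le4r(Nd)^{-10}\le(Nd)^{-8}. \tag{A.1}
$$
By Jensen's inequality, $Z(S):=\mathbb E\prod_i\phi_{j_i}\ge e^{-rn\rho^2}\ge1/2$. So $\widetilde P_S$ and $P_S$ are within $C(Nd)^{-8}$ in total variation, and their $m$-fold products are within $1/d$.

(b) Integrating out $V$ gives $Z(S)=(\mathbb Ee^{\Psi})^n$, where $u\sim N(0,\Gamma)$ and
$$
\Psi=\rho^2\sum_{i<i'}u_{j_i}u_{j_{i'}}=\frac{\rho^2}2\Big[\Big(\sum_iu_{j_i}\Big)^2-\sum_iu_{j_i}^2\Big].
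$$
Let $g=\sum_{i<i'}|\Gamma_{j_ij_{i'}}|\le r^2$. Then $\mathbb E\Psi\le\rho^2g$ and $\|\Psi\|_{\psi_1}\le C\rho^2(r+g)$, which is small. By Lemma B.2,
$$
\log\mathbb Ee^\Psi\le\rho^2g+C\rho^4(r+g)^2\le C\rho^2g+C\rho^4r^2.
$$
Finally, (A.1) gives $m\log\widetilde Z(S)\le m\log Z(S)+1/d$.

(c) Let $J$ be the support of $y$, and fix $U\in\mathcal G$. Each $\eta_j$ is a 2-Lipschitz function of $\rho\langle U_j,V\rangle$. Thus $V\mapsto\langle y,\eta\rangle$ is centered under $N(0,I_n)$, and its Lipschitz constant is at most
$$
2\rho\|U_J\|_2\le\varsigma:=C\rho\sqrt{n+k\Lambda}.
$$
Lemma B.1 and the variational inequality in Lemma B.2 give
$$
\mathbb E_Q[\langle y,\eta\rangle^2\mid U]\le4\varsigma^2\big(\mathrm{KL}(Q_{V\mid U}\,\|\,N(0,I_n))+\log\sqrt2\big).
$$
For $U\notin\mathcal G$ the left side is zero. Averaging over $U$ under $Q$ proves the claim. ∎

## B Auxiliary Lemmas

The first two lemmas are standard; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

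**Lemma B.1.** If $g$ is a centered $\varsigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda g}\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda$, and hence $\mathbb Ee^{g^2/(4\varsigma^2)}\le\sqrt2$. An $n\times k$ standard Gaussian matrix has spectral norm at most $\sqrt n+\sqrt k+x$ with probability at least $1-e^{-x^2/2}$.

**Lemma B.2.** For probability measures $P,Q$ and bounded $g$, we have $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$. If a random variable $\Psi$ has $\|\Psi\|_{\psi_1}\le c$, then $\log\mathbb Ee^\Psi\le\mathbb E\Psi+C\|\Psi\|_{\psi_1}^2$.

**Lemma B.3** (Tropp, 2012). Let $Z_i$ be independent centered symmetric $d\times d$ matrices with $\|Z_i\|_2\le R$ and $\|\sum_i\mathbb EZ_i^2\|_2\le v$. Then
$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_2\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
$$
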